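# A SHORT PROOF OF A GOAL-ORIENTED ERROR ESTIMATE FOR A NONSMOOTH ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the $O(h^2)$ estimate of Yan, Chang and Yan for the optimal value of a control problem governed by $-\Delta y+\lambda\max(0,y)=u$, with $u\le q$, on a convex polytope of dimension at most three. States are approximated by linear elements and controls by piecewise constants. The proof consists of one energy estimate and one comparison of costs. It gives a relative error bound and removes the assumption $u\in H^1(\Omega)$. Like the original proof, it needs the element averages of the optimal control to be admissible, which is automatic if $q$ is constant on each element. An example shows that this condition, omitted from the original statement, cannot be dropped. For arbitrary $q\in L^\infty(\Omega)$ we obtain estimates with explicit additional terms.

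## 1. Introduction.

This paper concerns the control problem

$$\min_{u\in K}\ J(y,u)=\frac12\int_\Omega (y-y_d)^2dx+\frac\alpha2\int_\Omega u^2dx \tag{1}$$

subject to

$$-\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded open convex polytope, $\alpha,\lambda>0$ and $y_d\in L^2(\Omega)$. For a given $q\in L^\infty(\Omega)$,

$$K=\{u\in L^2(\Omega):u\le q\text{ a.e. in }\Omega\}.$$

Equation (2) arises in models of confined plasmas and of membranes partly covered by water (see [2]).

The control-to-state map is not differentiable, and the problem need not be convex. For related nonsmooth problems, the error in the control has been estimated under second-order or quadratic growth conditions ([4], [6]). Yan, Chang and Yan [9] avoided such conditions by estimating the optimal value. Their main result, [9, Theorem 3.4], states that the continuous and discrete optimal values differ by $O(h^2)$ if the optimal control $u$ belongs to $H^1(\Omega)$.

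Their proof is the only one known to us. It imports an $L^2$ error estimate for (2) from [1] and introduces three auxiliary state equations. It then proves a discrete stability estimate and a negative norm estimate, and expands the cost separately for the upper and the lower bound.

Our proof rests on the sign of one term. Let $Q_hv$ be the elementwise average of a control $v$. Replacing $v$ by $Q_hv$ moves the state by at most a multiple of $h\|v-Q_hv\|_{L^2}$, and it *lowers* the control cost by exactly $\frac\alpha2\|v-Q_hv\|_{L^2}^2$. The gain absorbs the loss up to $O(h^2)$, however rough $v$ is. The same term occurs in [9, (25)], where it is bounded in absolute value. Keeping its sign leads to a single inequality that gives both sides of the estimate. No regularity or a priori bound for the controls is needed, and no error estimate for a nonlinear equation is quoted.

The other ingredients are known. The two comparison controls and the use of the orthogonality of $Q_h$ come from [9]. Comparing a nonlinear Galerkin solution with an elliptic projection is a classical device ([8]), and the monotonicity step that we use appears, for example, in the proof of [7, Lemma 5.3].

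The statement in [9] needs one correction. The proof of [9, Lemma 3.3] begins by taking $Q_hu$ to be admissible. This does not follow from the listed hypotheses, and without it the theorem is false (Example 4.1). We therefore state the condition explicitly. Our theorem covers every case that the proof in [9] covers.

Section 2 describes the scheme and the linear facts we use. Section 3 contains the proof. Section 4, which the proof does not depend on, treats general bounds $q$.

## 2. Weak form and discretization.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Put $f(t)=\lambda\max(0,t)$. This function is nondecreasing and Lipschitz continuous, and $f(0)=0$.

Let $T^h$ belong to a shape-regular family of conforming simplicial partitions of $\Omega$, with largest element diameter $h$. Let $V_0^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, $U^h$ the space of piecewise constants, and $K^h=K\cap U^h$. Constants $C$ depend only on $\Omega$, $\lambda$ and the shape regularity. Constants $c$ may also depend on $\alpha$.

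For $v\in L^2(\Omega)$, define the states $y(v)\in H_0^1(\Omega)$ and $y_h(v)\in V_0^h$ by

$$(\nabla y(v),\nabla\varphi)+(f(y(v)),\varphi)=(v,\varphi)\quad\forall\varphi\in H_0^1(\Omega), \tag{3}$$

$$(\nabla y_h(v),\nabla\varphi)+(f(y_h(v)),\varphi)=(v,\varphi)\quad\forall\varphi\in V_0^h. \tag{4}$$

They exist and are unique, because (3) and (4) are the Euler equations of the continuous, coercive and strictly convex functional $\frac12\|\nabla w\|^2+\frac\lambda2\|\max(0,w)\|^2-(v,w)$. The control problem and its approximation in [9] are

$$\min_{v\in K}J(y(v),v), \tag{5}$$

$$\min_{v_h\in K^h}J(y_h(v_h),v_h). \tag{6}$$

A solution means a global minimizer together with its state. The discrete cost, called $J_h$ in [9], is given by the same formula as $J$.

Let $Q_h$ be the $L^2$-orthogonal projection onto $U^h$, which takes the average on each element. The Poincaré inequalities on $\Omega$ and on the elements give

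$$\|z\|\le C\|\nabla z\|,\qquad\|z-Q_hz\|\le Ch\|\nabla z\|\qquad\forall z\in H_0^1(\Omega). \tag{7}$$

Let $R_h:H_0^1(\Omega)\to V_0^h$ be the Ritz projection, defined by $(\nabla(z-R_hz),\nabla\varphi)=0$ for all $\varphi\in V_0^h$. We use the textbook estimate for the Poisson equation,

$$\|z-R_hz\|\le Ch^2\|\Delta z\|\qquad\text{if }z\in H_0^1(\Omega),\ \Delta z\in L^2(\Omega). \tag{8}$$

For completeness we recall its proof. The $H^2$ regularity on convex domains [5, Chapter 3] and the interpolation estimate [3, Chapter 3] give $\|\nabla(z-R_hz)\|\le Ch\|\Delta z\|$. If $\psi\in H_0^1(\Omega)$ solves $-\Delta\psi=z-R_hz$, then

$$\|z-R_hz\|^2=(\nabla(z-R_hz),\nabla(\psi-R_h\psi))\le Ch^2\|\Delta z\|\,\|z-R_hz\|.$$

## 3. Goal-oriented error estimate.

We first estimate the effect of discretizing the state and the control together.

**Lemma 3.1.** *There is a constant $C_0>0$, depending only on $\Omega$, $\lambda$ and the shape regularity, such that*

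$$\|y(v)-y_h(Q_hv)\|^2\le C_0h^2\big(h^2\|v\|^2+\|v-Q_hv\|^2\big)\qquad\forall v\in L^2(\Omega).$$

**Proof.** Let $w=y(v)$ and $w_h=y_h(Q_hv)$. Since $f(w)w\ge0$, testing (3) with $w$ gives $\|w\|\le C\|v\|$. Hence $\|\Delta w\|=\|f(w)-v\|\le C\|v\|$, and by (8),

$$\|w-R_hw\|\le Ch^2\|v\|. \tag{9}$$

Test (3) and (4) with $e=R_hw-w_h$ and subtract. Monotonicity gives $(f(w_h),e)\le(f(R_hw),e)$, and $v-Q_hv$ is orthogonal to $Q_he$. Using also (7) and (9), we obtain

$$\begin{aligned}\|\nabla e\|^2&=(f(w_h)-f(w),e)+(v-Q_hv,e)\\&\le(f(R_hw)-f(w),e)+(v-Q_hv,e-Q_he)\\&\le C\big(h^2\|v\|+h\|v-Q_hv\|\big)\|\nabla e\|.\end{aligned}$$

The claim follows from $\|w-w_h\|\le\|w-R_hw\|+C\|\nabla e\|$. □

Set $\varepsilon=C_0h^2/\alpha$ and $\kappa=(1+\varepsilon)(1+h^2)$. Since $h\le\operatorname{diam}\Omega$,

$$0\le1-\kappa^{-1}\le\kappa-1\le ch^2. \tag{10}$$

**Lemma 3.2.** *Let $v\in L^2(\Omega)$, and let $a,b$ be the two states $y(v)$ and $y_h(Q_hv)$, in either order. Then*

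$$J(a,Q_hv)\le\kappa J(b,v).$$

**Proof.** We use in turn the inequality $(s+t)^2\le(1+\varepsilon)(s^2+t^2/\varepsilon)$, Lemma 3.1, and the identity $\|v-Q_hv\|^2+\|Q_hv\|^2=\|v\|^2$:

$$\begin{aligned}2J(a,Q_hv)&\le(1+\varepsilon)\big(\|b-y_d\|^2+\varepsilon^{-1}\|a-b\|^2+\alpha\|Q_hv\|^2\big)\\&\le(1+\varepsilon)\big(\|b-y_d\|^2+\alpha h^2\|v\|^2+\alpha\|v-Q_hv\|^2+\alpha\|Q_hv\|^2\big)\\&=(1+\varepsilon)\big(\|b-y_d\|^2+(1+h^2)\alpha\|v\|^2\big)\le2\kappa J(b,v).\qquad\square\end{aligned}$$

The main result is Lemma 3.2 applied to the two optimal controls.

**Theorem 3.3.** *Let $(y,u)$ and $(y_h,u_h)$ be any solutions of (5) and (6). Assume that $Q_hu\in K$, as is always the case if $q$ is constant on each element. Then*

$$|J(y_h,u_h)-J(y,u)|\le ch^2J(y,u),$$

*where $c$ is independent of $h$, $y_d$, $q$ and the chosen solutions.*

**Proof.** If $q\in U^h$, then $Q_hu\le Q_hq=q$, so the assumption holds.

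We have $Q_hu\in K^h$ and $u_h=Q_hu_h\in K$. Optimality and Lemma 3.2, first with $v=u$ and then with $v=u_h$, give

$$J(y_h,u_h)\le J(y_h(Q_hu),Q_hu)\le\kappa J(y,u), \tag{11}$$

$$J(y,u)\le J(y(u_h),u_h)\le\kappa J(y_h,u_h). \tag{12}$$

Thus $J(y_h,u_h)$ lies between $\kappa^{-1}J(y,u)$ and $\kappa J(y,u)$, and (10) completes the proof. □

**Remark 1.** Since $J(y,u)$ does not depend on $h$, Theorem 3.3 gives the estimate of [9, Theorem 3.4]. For less regular controls, [9, Remark 1] obtains the order $h^{2\gamma}$ if $u\in H^\gamma(\Omega)$, $0<\gamma<1$, and convergence without a rate if $u\in L^2(\Omega)$. Those arguments also use $Q_hu\in K$. Under that condition, Theorem 3.3 gives the order $h^2$ in all of these cases.

**Remark 2.** The proof applies unchanged to every nondecreasing Lipschitz function $f$ with $f(0)=0$. Of the admissible sets, it uses only that $K^h\subset K\cap U^h$ and $Q_hu\in K^h$. In particular, it covers constant two-sided bounds.

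## 4. General bounds and an example.

### 4.1. The admissibility condition.

The condition $Q_hu\in K$ cannot be removed from Theorem 3.3, even if $q$ and $u$ are smooth.

**Example 4.1.** Let $\Omega=(0,1)^n$, $q(x)=-x_1$ and $y_d=y(q)$. Every $v\in K$ satisfies $|v|\ge x_1$. Hence the optimal control is $u=q\in H^1(\Omega)$, and $J(y,u)=\alpha/6$.

Divide $\Omega$ into $N^n$ equal cubes, and each cube into the usual $n!$ simplices sharing its main diagonal, so that $h=\sqrt n/N$. Every simplex in the slab $(i-1)/N\le x_1\le i/N$ has a vertex with $x_1=i/N$. Thus every $v_h\in K^h$ satisfies $v_h\le-i/N$ on that slab, and

$$J(y_h,u_h)-J(y,u)\ge\frac\alpha2\sum_{i=1}^N\frac{i^2}{N^3}-\frac\alpha6\ge\frac{\alpha}{4N}=\frac{\alpha h}{4\sqrt n}.$$

All the hypotheses listed in [9, Theorem 3.4] hold, but the error is not $O(h^2)$.

### 4.2. Estimates for arbitrary bounds.

Without the admissibility condition, Lemma 3.2 still gives an estimate for (6). It also applies to the familiar variant of (6) in which the bound is averaged.

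**Proposition 4.2.** *Let $q\in L^\infty(\Omega)$ be arbitrary, and let $(y,u)$ solve (5).*

*(i) Let $(y_h,u_h)$ solve (6), and let $\delta_h$ be the $L^2$ distance from $Q_hu$ to $K^h$. Then*

$$|J(y_h,u_h)-J(y,u)|\le c\big(h^2J(y,u)+\delta_hJ(y,u)^{1/2}+\delta_h^2\big).$$

*(ii) Let $(y_h,u_h)$ solve (6) with $K^h$ replaced by $\widetilde K^h=\{v_h\in U^h:v_h\le Q_hq\}$. Then*

$$|J(y_h,u_h)-J(y,u)|\le ch^2J(y,u)+\alpha\|q-Q_hq\|^2.$$

**Proof.** (i) Inequality (12) does not use $Q_hu\in K$, so only an upper bound for $J(y_h,u_h)$ is needed. Let $v_h$ be the point of $K^h$ nearest to $Q_hu$, and put $d=y_h(v_h)-y_h(Q_hu)$. By (4) and monotonicity, $\|\nabla d\|^2\le(v_h-Q_hu,d)$, so $\|d\|\le C\delta_h$.

The quantity $(2J(w,v))^{1/2}$ is the norm of $(w-y_d,\sqrt\alpha\,v)$ in $L^2(\Omega)^2$. Hence the triangle inequality and Lemma 3.2 give

$$J(y_h,u_h)^{1/2}\le J(y_h(v_h),v_h)^{1/2}\le\big(\kappa J(y,u)\big)^{1/2}+c\delta_h.$$

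Squaring and using (10) proves (i).

(ii) Since $Q_hu\in\widetilde K^h$, inequality (11) holds. For the other side, put $\eta=\|q-Q_hq\|$ and $v=u_h+q-Q_hq$. Then $v\in K$, $Q_hv=u_h$ and $\|v\|^2=\|u_h\|^2+\eta^2$. By optimality and Lemma 3.2,

$$\begin{aligned}J(y,u)\le J(y(v),v)&=J(y(v),u_h)+\tfrac\alpha2\eta^2\\&\le\kappa J(y_h,v)+\tfrac\alpha2\eta^2\le\kappa\big(J(y_h,u_h)+\alpha\eta^2\big).\end{aligned}$$

Dividing by $\kappa$ and using (10) proves (ii). □

**Remark 3.** If $q$ has Lipschitz constant $L$, then $Q_hu-Lh\in K^h$, so $\delta_h=O(h)$. Part (i) then gives the order $h$ for (6), which is sharp by Example 4.1. With the averaged bound, part (ii) gives the order $h^2$ for every $q\in H^1(\Omega)\cap L^\infty(\Omega)$, with no further assumption on $u$.
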